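# A Short Proof that the Returns of POMCP++ Are Asymptotically Unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Schlotfeldt, Pappas, and Kumar introduced POMCP++, a tree search method for POMDPs with continuous measurements. Their main theorem says that the return of a simulation episode is an unbiased estimate of the policy value at every traversed node, as the numbers of episodes and particles grow. We prove it with two short lemmas and one induction. The key step gives each measurement branch a Poisson clock, which shows that all but a vanishing fraction of the branches are old. The proof covers every negative branching exponent and does not assume that all nodes have many children at once. The same induction also handles the adaptive $\epsilon$-greedy action rule.

## I. Introduction

A tree search planner chooses its action from the returns backed up by simulation episodes. When the measurements are continuous, these returns have three sources of bias:

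- *Reused measurements.* To grow in depth, the tree must follow stored measurements in place of fresh ones.
- *Finite particle groups.* The posterior is replaced by $K$ weighted samples.
- *Rollouts.* An episode that opens a new branch is finished by a heuristic policy.

Sun et al. [1, Thm. 3] show that the bias of POMCP++ vanishes as the number of episodes $N$, and then $K$, tend to infinity. Their argument consists of three lemmas and three theorems. Three Borel–Cantelli arguments establish that nodes are visited and spawn children infinitely often, for a branching exponent $-1\le\epsilon_z<0$. Belief nodes are then treated by a change of measure on episodes, a theorem of Geweke [2], and an induction along the measurement sequence. A further computation treats belief-action nodes.

That induction takes every belief-action node to have $n$ children, with $n$ large. The growing tree need not have this shape, because its youngest branches are almost empty. We observe that the young branches form a vanishing fraction of all branches. This one fact replaces both the visit counting and the assumption on the shape of the tree.

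**Contributions:**

- We prove [1, Thm. 3] in its almost sure form, for both kinds of nodes and every $\epsilon_z<0$ (Theorem 1). The only tools are exponential clocks, the strong law of large numbers, Jensen's inequality, and dominated convergence. The whole proof is in Sec. V and Appendices A and B.
- The proof in [1] holds the policy fixed. As a supplement, we treat the $\epsilon$-greedy policy that changes during the search (Theorem 2).

## II. Related Work

In the planning literature, we know of no other proof of the theorem of Sun et al. The closest results concern different algorithms. Auger et al. [3] prove consistency of progressive widening in fully observable problems. Lim et al. [4], [5] analyze weighted particle trees of fixed width under bounded likelihood ratios. Kong and Indelman [6] obtain finite-time bounds for a Voronoi variant of POMCPOW under regularity assumptions on the observations. Backward induction on depth is common to these works. Lisý et al. [7] and Wang et al. [8] use it to prove almost sure results under adaptive action selection, and Appendix C follows their pattern.

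From probability we borrow four devices. Drawing each branch's outcomes in advance is the stack-of-rewards model for bandits [9]. The continuous-time embedding is in the manner of Athreya and Karlin [10]. Bounding a convergent sequence by its tail supremum before averaging is the method behind Maker's ergodic theorem [11]. The Jensen bound in Lemma 2 is familiar from particle Gibbs samplers [12], [13]. What we add is their use for measurement selection, through Lemma 1.

## III. Problem Formulation

### A. Motion and Measurement Models

Consider a POMDP on standard Borel spaces with a finite action set $\mathcal A$, an initial belief $b_0$, and any transition kernel. Measurements have a density $o(x,z)$ with respect to a $\sigma$-finite measure.

A *belief node* is a history $h=(a_0,z_0,\dots,a_{d-1},z_{d-1})$, and $ha$ is a *belief-action node*. Both have depth $d$. For a node $u$, let $P_u$ be the law of the state trajectory $X$ obtained from $b_0$ by applying the actions in $u$. The likelihood of the measurements in $u$ is $L_u(X)=\prod_k o(x_{k+1},z_k)$.

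Call $u$ *feasible* if $0<\int L_u\,dP_u<\infty$. These are the nodes at which the posterior is defined:
$$
dQ_u=w_u\,dP_u,\qquad w_u=L_u\Big/\int L_u\,dP_u .
$$
Let $p_{ha}$ be the law of a measurement taken at the last state of $X\sim Q_{ha}$. Its density at $z$ is $\int L_{haz}\,dP_{haz}\big/\int L_{ha}\,dP_{ha}$, so $haz$ is feasible for $p_{ha}$-almost every $z$.

### B. Reward Model

Let $|r|\le r_{\max}$ and $0<\gamma<1$. POMCP++ stops at the first depth $D$ with $\gamma^D<\epsilon$. The return from depth $t$ is
$$
R_t=\sum_{k=t}^{D-1}\gamma^{k-t}\,r(x_k,a_k,x_{k+1}).
$$
Let $\pi(a|h)$ be a measurable policy. For a feasible node $u$ of depth $d\ge t$, let $F_t(u)$ be the mean of $R_t$ when $X\sim Q_u$ is continued under $\pi$. The value of $u$ is $V_\pi(u)=F_d(u)$. At infeasible nodes put $F_t=0$. Conditioning on the next action or measurement gives, at feasible nodes,
$$
\begin{aligned}
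F_t(h)&=\int R_t\,dQ_h &&\text{at depth } D,\\
F_t(h)&=\sum_a\pi(a|h)\,F_t(ha) &&\text{at depth} <D,\\
F_t(ha)&=\int F_t(haz)\,p_{ha}(dz).
\end{aligned}\tag{1}
$$

### C. Episode Model

An episode draws $K$ independent particles from $b_0$ and descends from the root. The particles move independently under the selected actions. At a node $u$, particle $i$ has weight $W_i\propto L_u(X^i)$, with $\sum_iW_i=1$. If all likelihoods vanish, the weights are taken equal.

At a belief node the episode draws an action from $\pi$. At a belief-action node with $c$ children it does one of two things:

- With probability $\alpha_c=(c+1)^{\epsilon_z}$, it picks a particle according to the weights, samples a measurement from it, adds a new child, and finishes with a rollout.
- Otherwise, it revisits a uniformly chosen child.

The episode ends after a rollout or at depth $D$. Its return at depth $t$ is $G_t=\sum_iW_iR_t^i$, where $R_t^i$ is the return of particle $i$ and $W_i$ is its final weight. Of the rollout we use only that its returns are bounded. Let $B$ bound all $|R_t|$ and $|G_t|$.

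For a node $u$ of depth $t$ in the tree $\mathcal T_N$ built by $N$ episodes, the expected return of the next episode is
$$
M_N(u)=\mathbb E\big[\,G_t\text{ of episode }N+1\ \big|\ \mathcal T_N,\ \text{that episode reaches }u\,\big].
$$

**Problem (Asymptotic Unbiasedness).** *Show that, at all traversed nodes, $M_N(u)$ converges almost surely as $N\to\infty$, to a limit that tends to $V_\pi(u)$ as $K\to\infty$.*

## IV. Background

The order of limits above is that of [1, App. B]. Two further points relate our formulation to that paper.

### A. Weights

The estimator analyzed in [1] divides by the sum of the weights, and its particles represent the belief at the node. So does $G_t$. The pseudocode of [1] instead prints a Euclidean norm and omits from the backup the weights gathered above the node. We follow the estimator that the theorem concerns.

The proof in [1] also treats the particles at a node, and the stored measurements, as exact samples. We allow for the particle error in both. The exact version is covered at the end of Appendix B.

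### B. Horizon

The proof in [1] writes episodes as infinite sequences, although the algorithm stops at depth $D$. The cutoff is needed to define the weights. For example, let the states be independent fair bits and let $z$ be uniform on $[x,x+1)$. A fresh group keeps a nonzero likelihood through $d$ stored measurements with probability at most $K2^{-d}$, so an infinite sequence gives weights $0/0$.

At depth $t$, the infinite-horizon value differs from $V_\pi(u)$ by at most $\gamma^{D-t}r_{\max}/(1-\gamma)$. It is therefore recovered by letting $\epsilon\to0$ last.

## V. Structure of POMCP++

This section shows that the expected returns in the tree satisfy a recursion parallel to (1).

### A. Importance Sampling

The route of an episode through existing nodes is chosen without looking at its particles. On arrival at an existing node $u$, the $K$ trajectories are therefore i.i.d. with law $P_u$, independently of all earlier episodes.

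Let $Q_u^K$ be the law of one of these trajectories, picked according to the weights. A weighted average $\sum_iW_if(X^i)$ then has mean $\int f\,dQ_u^K$. A new measurement at $ha$ is taken at the last state of $X\sim Q_{ha}^K$. Call its law $p_{ha}^K$.

### B. Measurement Selection

After it reaches $u$, an episode depends on earlier episodes only through the subtree at $u$. Only episodes through $u$ change this subtree. Hence the successive episodes that reach $u$ after its creation form a process whose law is determined by the history $u$. We call it the *search at $u$*.

These searches can be generated from depth $D$ upward. The search at $h$ interleaves independent searches at the nodes $ha$. For the search at $ha$, draw in advance, independently for $j=1,2,\dots$, the episode that creates child $j$, with its measurement $z_j\sim p_{ha}^K$, and then a search at $haz_j$. Run the selection rule independently of these draws. Each time child $j$ is revisited, use the next episode of the $j$th search. Thus *the children are i.i.d. when each is indexed by its own visits*.

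### C. Rollout Policy

Fix $t$. For $u$ of depth at least $t$, let $\mu_n(u)$ be the conditional mean of $G_t$ in episode $n+1$ of the search at $u$, given the first $n$. In those $n$ episodes, let $n_a$ count the choices of action $a$, let $c_n$ count the children created, and let $n_j$ count the revisits of child $j$. Conditioning on the next choice gives
$$
\begin{aligned}
&\mu_n(h)=\int R_t\,dQ_h^K &&\text{at depth }D,\\
&\mu_n(h)=\sum_a\pi(a|h)\,\mu_{n_a}(ha) &&\text{at depth}<D,\\
&\Big|\mu_n(ha)-\frac1{c_n}\sum_{j\le c_n}\mu_{n_j}(haz_j)\Big|\le 2B\alpha_{c_n} &&\text{for } n\ge1.
\end{aligned}\tag{2}
$$
The rollout appears only in the error $2B\alpha_{c_n}$, which accounts for the creation of a child.

Appendix A supplies one lemma for each limit, and Appendix B uses them to pass from (2) to (1).

## VI. Conclusion

The unbiasedness of POMCP++ rests on two facts: almost all branches of a node are old, and a resampled particle has almost the posterior law. Neither needs continuity or bounded likelihood ratios. Of the branching probabilities, the proof uses only that $0<\alpha_c<1$ for $c\ge1$ and that $\alpha_c\to0$. It gives no rate in $N$. A quantitative form of Lemma 1 would be the natural route to one.

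## Appendix A

The first lemma is a law of large numbers over children that are still evolving.

**Lemma 1.** *Run the selection rule at one belief-action node, with $\epsilon_z<0$. Let $\xi_1,\xi_2,\dots$ be i.i.d. random sequences with values in $[-B,B]$, independent of the selections. Almost surely, as $n\to\infty$, we have $c_n\to\infty$, every $n_j\to\infty$, and*
$$
\limsup_{n\to\infty}\frac1{c_n}\sum_{j\le c_n}\xi_j(n_j)\le\mathbb E\Big[\limsup_{m\to\infty}\xi_1(m)\Big].\tag{3}
$$
*If $\xi_1$ converges almost surely, the average converges almost surely to $\mathbb E[\lim_m\xi_1(m)]$.*

*Proof.* Run the node in continuous time, with the first child born at time $0$. Child $j$ is revisited at the rings of a unit-rate Poisson process $\Pi_j$ started at its birth. Child $c+1$ is born a time $e_c/\lambda_c$ after child $c$, where $e_c$ is standard exponential and $\lambda_c=c\alpha_c/(1-\alpha_c)$. All these clocks are independent of each other and of the $\xi_j$.

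With $c$ children present, the next event is a birth with probability $\lambda_c/(\lambda_c+c)=\alpha_c$, and otherwise a uniform revisit. So the events reproduce the selection rule.

Let $\tau_c<\infty$ be the $c$th birth time, and fix $0<\theta<1$. Since $\alpha_c\to0$, we have $\max_{i\le c}\lambda_i=o(c)$. By the strong law,
$$
\tau_c-\tau_{\lceil\theta c\rceil}\ \ge\ \frac{\sum_{\lceil\theta c\rceil\le i<c}e_i}{\max_{i\le c}\lambda_i}=\frac{(1-\theta+o(1))\,c}{\max_{i\le c}\lambda_i}\ \longrightarrow\ \infty .\tag{4}
$$
In particular $\tau_c\to\infty$, so bounded time intervals contain finitely many events. Hence $c_n\to\infty$ and every $n_j\to\infty$.

Fix an age $\ell$. The variables $\eta_j=\sup_{m\ge\Pi_j(\ell)}\xi_j(m)$ are i.i.d., and $\xi_j(n_j)\le\eta_j$ once child $j$ has age at least $\ell$. By (4), for large $n$ the first $\lceil\theta c_n\rceil$ children are that old. Therefore
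$$
\frac1{c_n}\sum_{j\le c_n}\xi_j(n_j)\ \le\ \frac1{c_n}\sum_{j\le c_n}\eta_j+2B(1-\theta)\ \longrightarrow\ \mathbb E\eta_1+2B(1-\theta).
$$
Let $\theta\uparrow1$ and $\ell\uparrow\infty$ along sequences. Then $\eta_1\downarrow\limsup_m\xi_1(m)$, which proves (3). For the last claim, apply (3) also to $-\xi_j$. ∎

The second lemma controls the particle error. Put $\Delta_K(u)=\sup_A|Q_u^K(A)-Q_u(A)|$.

**Lemma 2.** *For every feasible $u$, $\Delta_K(u)\to0$ as $K\to\infty$.*

*Proof.* Write $w=w_u$ and $S=\sum_{i=2}^Kw(X^i)$. Then $S$ is independent of $X^1$ and has mean $K-1$. Read $0/0$ as $0$. By symmetry of the particles and Jensen's inequality in $S$,
$$
Q_u^K(A)\ \ge\ K\,\mathbb E\Big[\frac{\mathbf 1_A(X^1)\,w(X^1)}{w(X^1)+S}\Big]\ \ge\ \int_A\frac{K}{w+K}\,dQ_u .
$$
Hence $\Delta_K(u)\le\int\frac{w}{w+K}\,dQ_u$, which tends to zero by dominated convergence. ∎

## Appendix B

We now prove [1, Thm. 3].

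**Theorem 1.** *Let $\pi$ be any policy and let $\epsilon_z<0$. There are deterministic functions $V^K$ on the nodes such that:*

1. *for every $K$, almost surely, $M_N(u)\to V^K(u)$ as $N\to\infty$ at all traversed nodes $u$;*
2. *$V^K(u)\to V_\pi(u)$ as $K\to\infty$ at every feasible node $u$.*

*Proof.* Define $F_t^K$ at all nodes of depth at least $t$ by the recursion (1), with $Q^K,p^K$ in place of $Q,p$. We show by induction, from depth $D$ upward, that
$$
\mu_n(u)\to F_t^K(u)\ \text{ almost surely},\qquad F_t^K(u)\to F_t(u)\ \text{ if $u$ is feasible}.\tag{5}
$$

At depth $D$, we have $\mu_n(h)=F_t^K(h)$. If $h$ is feasible, this is within $2B\Delta_K(h)$ of $F_t(h)$, and Lemma 2 applies.

At any other belief node, $n_a\to\infty$ whenever $\pi(a|h)>0$. Both limits pass through the finite sums in (1) and (2).

At $ha$, the sequences $\xi_j(m)=\mu_m(haz_j)$ are i.i.d. and independent of the selections, by Sec. V-B. By induction, conditionally on $z_j$, the $j$th sequence converges almost surely to $F_t^K(haz_j)$. Lemma 1 and (2) give
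$$
\mu_n(ha)\to\int F_t^K(haz)\,p_{ha}^K(dz)=F_t^K(ha).
$$
If $ha$ is feasible, $p_{ha}^K$ and $p_{ha}$ arise from $Q_{ha}^K$ and $Q_{ha}$ through the same measurement kernel. Thus
$$
|F_t^K(ha)-F_t(ha)|\le2B\Delta_K(ha)+\int|F_t^K-F_t|(haz)\,p_{ha}(dz).
$$
This tends to zero by Lemma 2, induction, and dominated convergence, which proves (5).

For $u$ of depth $t$, set $V^K(u)=F_t^K(u)$. Then $M_N(u)=\mu_n(u)$, where $n$ counts the visits to $u$ since its creation. Applying $n_a\to\infty$ and $n_j\to\infty$ along the path from the root shows that $n\to\infty$ at every traversed node. The tree has countably many positions, so one null set serves for all of them. ∎

By bounded convergence, (5) also shows that the unconditional mean of the $n$th return at $u$ tends to $V^K(u)$.

The same proof covers the exact sampling assumed in [1]. Replace $p^K$ by $p$, and apply Lemma 2 at depth $D$ with the exact belief at depth $t$ as the initial belief.

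## Appendix C

This appendix is not needed for Theorem 1. In the running algorithm, each node $ha$ stores the mean $\hat V(ha)$ of its returns, initialized with a fixed finite count and value. With probability $\epsilon_a\in(0,1)$ an episode chooses a uniform action at $h$. Otherwise it chooses the first maximizer of $\hat V(ha)$. Sec. V applies unchanged, with this rule in place of $\pi$ in (2).

Let $\pi^*$ be the policy that is $\epsilon_a$-greedy with respect to its own values $V_{\pi^*}(ha)$. It is defined from depth $D-1$ upward.

**Theorem 2.** *Use the adaptive rule, with $\epsilon_z<0$. There are deterministic $\delta_K(u)$, tending to zero as $K\to\infty$ at every feasible $u$, such that almost surely*
$$
\limsup_{N\to\infty}|M_N(u)-V_{\pi^*}(u)|\le\delta_K(u)
$$
*at all feasible traversed nodes. The stored values $\hat V(ha)$ satisfy the same bound.*

*Proof.* Define $F_t$ using $\pi^*$. We show by the same induction that $\limsup_n|\mu_n(u)-F_t(u)|\le\delta_K(u)$ almost surely, for every $t$ up to the depth of $u$. The functions $\delta_K$ will be measurable and uniformly bounded. Take $\delta_K=2B$ at infeasible nodes, and $\delta_K=2B\Delta_K$ at feasible nodes of depth $D$.

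At a feasible $ha$, (2) and (3) give
$$
\limsup_n\mu_n(ha)\le\int\min\{B,(F_t+\delta_K)(haz)\}\,p_{ha}^K(dz)\le F_t(ha)+\delta_K(ha),
$$
where
$$
\delta_K(ha)=2B\Delta_K(ha)+\int\delta_K(haz)\,p_{ha}(dz).
$$
The lower bound is symmetric, and $\delta_K(ha)\to0$ by Lemma 2 and dominated convergence. The returns at $ha$ minus their conditional means are uniformly bounded martingale differences, and averages of such differences tend to zero almost surely [14]. Hence also $\limsup_n|\hat V(ha)-V_{\pi^*}(ha)|\le\delta_K(ha)$.

At a feasible $h$ of depth $d<D$, put $\delta=\max_a\delta_K(ha)$. Exploration makes every $n_a\to\infty$. The greedy action therefore has a $\pi^*$-value within $2\delta+o(1)$ of the maximum. The rewards before depth $d$ do not depend on $a$, so
$$
F_t(ha)=C_t(h)+\gamma^{d-t}V_{\pi^*}(ha)
$$
for some $C_t(h)$. Thus the greedy action also maximizes $F_t(ha)$ to within $2\delta+o(1)$, and the greedy action of $\pi^*$ maximizes it exactly. Comparing the second lines of (1) and (2), we may take $\delta_K(h)=3\delta$.

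The passage from $\mu_n$ to $M_N$ is as in Theorem 1. ∎
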